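# Condorcet's Jury Theorem with Rational Abstention and Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghalme and Meir showed that if voters overestimate their pivotality, large two-candidate elections can have high-turnout equilibria at *pivot points*, the cost thresholds at which the candidates have equal support. They asked for a fully rational model with both high turnout and surprises. We determine how much of their picture survives full rationality when the mutual independence of voters' types is relaxed. Throughout, the densities of positive voting costs are bounded above and away from zero.

If every two voters are asymptotically independent, then every non-trivial limit of Bayes-Nash equilibria is a pivot point $c^*$, at which each candidate loses with limiting probability at least $c^*$.

If every $k\ge2$ voters are exactly independent, there is a sharp threshold
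$$q_k=\frac12\prod_{j=1}^{\lfloor k/4\rfloor}\frac{2j}{2j+1}\sim\sqrt{\frac{\pi}{4k}}.$$
No pivot point above $q_k$ is an equilibrium limit. Every pivot point below $q_k$ is one under a suitable prior, and we find the exact interval of winning probabilities that such priors can produce there.

## 1 Introduction

Suppose that $N$ voters choose between $A$ and $B$ by majority, and that each is more likely to prefer $A$. If preferences are independent and everybody votes, Condorcet's Jury Theorem (CJT) says that $A$ wins with probability tending to one. If voting is costly, independence has a second consequence. A single vote almost never matters, so rational voters with non-negligible costs stay home. This is the paradox of voting [Dow57, PR85].

Ghalme and Meir [GM24] found a third possibility by letting voters estimate their pivotality heuristically. Participation can then settle at a cost threshold where the two camps are equally large. A constant fraction of the population pays to vote, and the winner may remain uncertain however large $N$ is. Their paper ends by asking whether a fully rational model can do the same.

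We keep the voting rule, the payoffs and the privacy of types, and assume independence only within small groups of voters. For the CJT this changes nothing, since Chebyshev's inequality needs only pairwise independence. We ask: (1) where can the equilibria of rational voters lie? (2) how much independence does the paradox of voting need? and (3) how likely can the popular candidate be to win when the paradox fails?

**Rational turnout.** In the calculus of voting [RO68], high-turnout equilibria exist under complete information [PR83], and they generically survive small perturbations of a fixed game [Kal06]. They disappear in large electorates with independent, continuously distributed private costs [PR85]. Pogorelskiy [Pog14] recovers high turnout in correlated equilibria, so the idea that correlation can sustain turnout is not new. Our voters, however, do not communicate and observe only their own types, and any $k$ of them act independently.

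**Growing stakes.** Another approach lets the value of victory grow with the population [EGK07, Evr12]. In a later version of their work, Meir and Ghalme [MG25] show that voters with correct beliefs reach pivot points when this value grows like $\sqrt N$, and do not when it grows more slowly. The coin-toss equilibria of [GST25] likewise need costs of order $1/\sqrt N$. In this paper neither the stakes nor the cost distribution depends on $N$.

**Limited independence.** Benjamini, Gurel-Gurevich and Peled [BGP12] used the classical moment problem to study the majority of $k$-wise independent fair bits. Their method bounds the probability of a tie by $O(1/\sqrt k)$, and we borrow it for our upper bound. We also use the principle that few players' types can be informative about one event [AS00, GRYY09]. Robustness to $k$-wise independent priors has been studied for auctions [GW24]. In an election with abstention the votes are endogenous, so a distribution with many ties is not enough. Every type must also want to act as prescribed.

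**Contributions.** We prove three results, under the density bounds (1) below.

- Pivot points are not an artifact of heuristics. Under asymptotic pairwise independence they are the only possible non-trivial limits of rational equilibria, even mixed or asymmetric ones. None of them admits a jury theorem (Theorem 1).
- Under $k$-wise independence, we determine all non-trivial limiting pairs of cost threshold $c^*$ and winning probability, except at the single value $c^*=q_k$ (Theorem 2). The construction answers the question of [GM24], and the matching bound shows that no $k$-wise independent prior can do better.
- The prior need not be tuned to the payoffs. For a given pivot point, one sequence of $k$-wise independent priors works for every sufficiently large constant value of victory (Theorem 3).

For instance, a pivot point at which voting costs 1% of the value of victory can be sustained in arbitrarily large electorates in which any 7,000 voters are exactly independent.

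## 2 Model

Voter $i$ has a type $t_i=(c_i,T_i)\in[0,1]\times\{A,B\}$, made of a voting cost and a preferred candidate. Each type has distribution $\mathcal D$. Voters with cost zero are *core supporters* and always vote.

**Support functions.** Following [GM24], let $s_T(c)=\mathcal D([0,c]\times\{T\})$. We assume that for some constant $L\geq 1$,
$$\frac{c'-c}{L}\le s_T(c')-s_T(c)\le L(c'-c)\qquad(0\le c\le c'\le1,\ T\in\{A,B\}).\tag{1}$$
The lower bound is an addition to the assumptions of [GM24]. A *pivot point* is a cost $c^*\in(0,1)$ with $s_A(c^*)=s_B(c^*)$. We denote this common value by $\sigma$. By (1), $0<\sigma<1/2$.

**Priors.** The profile $(t_1,\dots,t_N)$ is drawn from a commonly known prior whose marginals are $\mathcal D$. The prior is *$k$-wise independent* if any $k$ distinct voters have joint law $\mathcal D^k$. Let $\mathrm{tv}_N$ be the largest total variation distance between the law of two voters' types and $\mathcal D^2$. A sequence of priors is *asymptotically pairwise independent* if $\mathrm{tv}_N\to0$.

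**Equilibrium.** Each voter sees her own type, and then votes for $T_i$ or abstains. Ties are broken by a fair coin. She pays $c_i$ if she votes and gains 1 if $T_i$ wins.

Let $X_i$ be $1$, $-1$ or $0$ according as she votes for $A$, votes for $B$ or abstains. Put $\Delta=\sum_iX_i$ and $\Delta_{-i}=\Delta-X_i$. Her *pivotality*, the exact increase in her candidate's winning probability when she votes, is
$$p_i=\begin{cases}\frac12\Pr(\Delta_{-i}\in\{-1,0\}\mid t_i)&\text{if }T_i=A,\\[2pt] \frac12\Pr(\Delta_{-i}\in\{0,1\}\mid t_i)&\text{if }T_i=B.\end{cases}$$
A strategy profile, possibly mixed and asymmetric, is a (Bayes-Nash) *equilibrium* if almost surely each voter votes when $c_i<p_i$ and abstains when $c_i>p_i$. We write $\mathbb{WP}_A=\Pr(\Delta>0)+\frac12\Pr(\Delta=0)$.

**Definition 1 (Equilibrium limit).** A sequence of equilibria with $N\to\infty$ has *limit* $(c^*,w)\in[0,1]^2$ if $\mathbb{WP}_A\to w$ and the expected number of voters who depart from the rule "vote iff $c_i\le c^*$" is $o(N)$. The limit is *trivial* if $c^*=0$.

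By (1), a sequence has at most one limit. In a non-trivial limit a constant fraction of the population pays a positive cost to vote.

## 3 Locating Equilibrium Limits

With dependent types, a voter's pivotality depends on her type, and equilibria need not have threshold form. We first show that a common threshold emerges anyway.

**Theorem 1.** *Under asymptotically pairwise independent priors, every sequence of equilibria has a subsequence with a limit. In every non-trivial limit $(c^*,w)$, the threshold $c^*$ is a pivot point and $c^*\le w\le1-c^*$. Moreover,*
$$\tfrac12\Pr(\Delta\in\{0,1\})\to c^*,\qquad \tfrac12\Pr(\Delta\in\{-1,0\})\to c^*.\tag{2}$$

*Proof.* Implement mixed strategies by independent uniform variables $U_i$, so that $X_i$ is a function of $Y_i=(t_i,U_i)$. For an event $E$ put $g_i=\Pr(E\mid Y_i)-\Pr(E)$. These variables have mean zero and $|g_i|\le1$, so $|\mathbb Eg_ig_j|\le2\,\mathrm{tv}_N$ for $i\ne j$. By Cauchy–Schwarz,
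$$\sum_i\mathbb Eg_i^2=\mathbb E\Big[\mathbf 1_E\sum_ig_i\Big]\le\sqrt{N+2N^2\,\mathrm{tv}_N}=o(N).\tag{3}$$

Let $a=\frac12\Pr(\Delta\in\{0,1\})$ and $b=\frac12\Pr(\Delta\in\{-1,0\})$, and let $a_i,b_i$ be the same quantities conditioned on $Y_i$. Call voter $i$ *typical* if $|a_i-a|\le\varepsilon$ and $|b_i-b|\le\varepsilon$. By (3) and Markov's inequality, we can choose $\varepsilon=\varepsilon(N)\to0$ so that the expected number of atypical voters is at most $\varepsilon N$.

Since $U_i$ is independent of $(t_i,\Delta_{-i})$,
$$p_i=\begin{cases}a_i&\text{if $i$ is a voting $A$-supporter or an abstaining $B$-supporter,}\\ b_i&\text{otherwise.}\end{cases}\tag{4}$$
Suppose $b-a>2\varepsilon$. A typical $A$-supporter who votes has cost at most $a+\varepsilon$, and one who abstains has cost at least $b-\varepsilon$. So every $A$-supporter with cost strictly between these values is atypical, and (1) gives $(b-a-2\varepsilon)/L\le\varepsilon$. If $a-b>2\varepsilon$, the same argument applies to $B$-supporters. In all cases $|a-b|\le(L+2)\varepsilon$.

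Every typical voter therefore has $|p_i-a|\le(L+3)\varepsilon$. She follows the rule "vote iff $c_i\le a$" unless her cost is positive and within $(L+3)\varepsilon$ of $a$. Hence only $o(N)$ voters depart from this rule in expectation. Any subsequence along which $a$ and $\mathbb{WP}_A$ converge has a limit, and uniqueness of limits gives (2).

Now let $c^*>0$. We have $\mathbb E\Delta=N(s_A(c^*)-s_B(c^*))+o(N)$ and $\operatorname{Var}\Delta=o(N^2)$. If $s_A(c^*)\ne s_B(c^*)$, Chebyshev's inequality gives $a\to0$, contradicting (2). As $c^*\le1/2$, it is a pivot point. Finally, $\mathbb{WP}_A\ge a$ and $1-\mathbb{WP}_A\ge b$. ∎

This already separates the predictions of [GM24]. The location of their equilibria is forced by rationality. Their jury theorem for pivot points has no rational counterpart under these priors. Neither does the winning probability $\Phi(1/c^*)$ of their leading example, where $\Phi$ is the normal distribution function, because $1-\Phi(1/c^*)\le (c^*)^2/2<c^*$.

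## 4 Non-Jury Theorems for Pivot Points

We now ask which pivot points actually occur. Fix $k\ge2$ and let $r=\lfloor k/2\rfloor$. Let $G$ be a standard normal variable, and let $h_0=1,\ h_1=x,\ h_2=(x^2-1)/\sqrt2,\dots$ be its orthonormal (Hermite) polynomials. Define
$$K(x,y)=\sum_{j=0}^rh_j(x)h_j(y),\qquad\lambda(x)=\frac1{K(x,x)}.$$

**Lemma 1.** *The function $\lambda$ is even and decreases strictly to $0$ on $[0,\infty)$. Also $\lambda(0)=2q_k$, and $q_k\sim\sqrt{\pi/(4k)}$ as $k\to\infty$.*

The proofs of Lemmas 1, 3 and 4 appear in the Appendix. For $0<c\le q_k$, let $\zeta=\zeta(c)\ge0$ solve $\lambda(\zeta)=2c$, and set
$$\delta_k(c)=c+\sum_{x>\zeta:\ K(x,\zeta)=0}\lambda(x).$$
Below $q_k$, this turns out to be the smallest possible probability of a surprise.

**Theorem 2 (Characterization of rational limits).** *Fix $k\ge2$.*

*(a) If $(c^*,w)$ is a non-trivial limit of equilibria under $k$-wise independent priors, then $c^*$ is a pivot point, $c^*\le q_k$, and*
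$$\delta_k(c^*)\le w\le1-\delta_k(c^*).\tag{5}$$

*(b) If $c^*<q_k$ is a pivot point, then the interval (5) contains $1/2$. For every $w$ in it there are exchangeable $k$-wise independent priors, one for each large $N$, with symmetric pure equilibria whose limit is $(c^*,w)$. In these equilibria every type strictly prefers her action.*

In particular, if the priors are $k_N$-wise independent with $k_N\to\infty$, however slowly, then all limits are trivial. No fixed $k$ guarantees this for all $\mathcal D$.

We use the following classical facts on quadrature. Part (ii) is the polynomial behind the Chebyshev–Markov–Stieltjes inequalities.

**Lemma 2 ([Fre71, Ch. I, §§3–5]; see also [Akh65]).** *For $y\in\mathbb R$, let $S_y=\{y\}\cup\{x:K(x,y)=0\}$. This is the set of roots of $h_{r+1}(x)h_r(y)-h_r(x)h_{r+1}(y)$, and these roots are real and simple. There are $r+1$ of them if $h_r(y)\neq0$, and $r$ otherwise. Let $\nu_y$ put mass $\lambda(x)$ on each $x\in S_y$.*

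*(i) $\nu_y$ is a probability measure with the moments of $G$ up to order $2r-1$, and up to order $2r$ if $h_r(y)\ne0$.*

*(ii) Some polynomial $R_y$ of degree at most $2|S_y|-2$ satisfies $R_y\ge\mathbf 1_{[y,\infty)}$ on $\mathbb R$, with equality on $S_y$.*

It follows that $\mathbb ER_y(G)=\nu_y([y,\infty))$. Note that $\nu_{-y}$ is the reflection of $\nu_y$, and that $\delta_k(c)=c+\nu_\zeta((\zeta,\infty))$. We also write $\gamma_\ell$ for the Gauss quadrature measure. It has positive mass on each of the $\ell$ zeros of $h_\ell$, and it has the moments of $G$ up to order $2\ell-1$.

### 4.1 Bounding the win probability

*Proof of Theorem 2(a).* By Theorem 1, $c^*$ is a pivot point. The votes $X_i$ are $k$-wise independent, so $\operatorname{Var}\Delta=\sum_i\operatorname{Var}X_i=(2\sigma+o(1))N$.

Let $\bar\Delta=(\Delta-\mathbb E\Delta)/\sqrt{\operatorname{Var}\Delta}$. Its first $k$ moments are the same as for independent votes. For independent votes its cumulant of order $j\ge3$ is $O(N^{1-j/2})$. Hence $\mathbb EP(\bar\Delta)\to\mathbb EP(G)$ for every polynomial $P$ of degree at most $k$.

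By (2) and Chebyshev's inequality, $-\mathbb E\Delta/\sqrt{\operatorname{Var}\Delta}$ is bounded. Pass to a subsequence on which it converges to some $y$. The polynomial $Q(x)=K(x,y)/K(y,y)$ has $Q(y)=1$ and $\mathbb EQ(G)^2=\lambda(y)$. When $|\Delta|\le1$ we have $Q(\bar\Delta)^2=1+o(1)$. So (2) gives
$$2c^*\le\limsup\Pr(|\Delta|\le1)\le\lambda(y)\le2q_k.\tag{6}$$
Thus $c^*\le q_k$ and $|y|\le\zeta=\zeta(c^*)$.

When $\Delta\ge-1$ we have $\bar\Delta\ge-\zeta-o(1)$, and hence $R_{-\zeta}(\bar\Delta)\ge1-o(1)$. Since $R_{-\zeta}\ge0$ everywhere,
$$\limsup\Pr(\Delta\ge-1)\le\mathbb ER_{-\zeta}(G)=1-\nu_\zeta((\zeta,\infty)).$$
Also $\mathbb{WP}_A\le\Pr(\Delta\ge-1)-\frac12\Pr(\Delta\in\{-1,0\})$. By (2), $w\le1-\delta_k(c^*)$. Exchanging the candidates gives the other inequality. ∎

### 4.2 Building a prior from its moments

Partition the type space into $d+1$ *classes*. They may depend on $N$, but their $\mathcal D$-probabilities $\pi_j^N$ must converge to positive limits $\pi_j$. Choose functions $\phi_1,\dots,\phi_d$ on the classes that, together with the constant 1, form an orthonormal basis of $L^2(\pi)$. Write $\phi(j)=(\phi_1(j),\dots,\phi_d(j))$.

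A *count vector* $n$ lists the number of voters in each class. We describe it by the standardized vector $Z=Z(n)\in\mathbb R^d$, where
$$Z=\frac1{\sqrt N}\sum_j(n_j-N\pi_j^N)\phi(j),\qquad\text{equivalently}\qquad n_j=N\pi_j^N+\sqrt N\,\pi_j\langle\phi(j),Z\rangle.\tag{7}$$
By rounding the second formula, any fixed $z\in\mathbb R^d$ is approximated within $O(1/\sqrt N)$ by a count vector.

A distribution on count vectors *induces* an exchangeable prior. Draw $n$, assign voters to classes uniformly subject to $n$, and then draw types independently from $\mathcal D$ conditioned on the assigned classes. By Bayes' rule, a voter in class $j$ has the beliefs
$$\mathbb E[f(n)\mid t_i]=\mathbb E\Big[f(n)\frac{n_j}{N\pi_j^N}\Big].\tag{8}$$

The next lemma fixes the top moments that Lemma 2 leaves uncontrolled. The one after it turns approximately Gaussian moments into exact independence.

**Lemma 3.** *For every $y\in\mathbb R$ and $\varepsilon>0$, some finitely supported probability measure is within $\varepsilon$ of $\nu_y$ in total variation and has its first $k$ moments within $\varepsilon$ of those of $G$.*

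**Lemma 4.** *Fix $k,d,y$ and $\eta\in(0,1)$. There is $\rho>0$, not depending on the classes, with the following property. Suppose that under distributions $\mu_N$ on count vectors, every mixed moment of $Z$ of order at most $k$ converges to within $\rho$ of its standard Gaussian value. Then for large $N$ there is a distribution $\kappa_N$, supported on $\{|Z_1-y|\ge\rho\}$, such that $(1-\eta)\mu_N+\eta\kappa_N$ induces a $k$-wise independent prior with marginals $\mathcal D$.*

### 4.3 Attaining the bounds

We will make a tie occur with probability about $2c^*$. The difficulty is that, by (7) and (8), different classes may assess this probability differently, by order $1/\sqrt N$. That could make order $\sqrt N$ voters deviate, which would destroy the tie. We therefore set aside the abstainers whose costs are barely too high, and make them slightly rarer in tied electorates. Their class is so thin that a tiny change in the moments changes their beliefs by more than enough.

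*Proof of Theorem 2(b).* Let $\zeta=\zeta(c^*)>0$ and
$$\omega(y)=\nu_y((y,\infty))+\tfrac12\lambda(y).$$
Fix $|y|<\zeta$, so that $\lambda(y)>2c^*$. Fix any $\eta\in(0,1)$ with $(1-\eta)(\lambda(y)-\eta)>2c^*$. We construct equilibria with $|\mathbb{WP}_A-\omega(y)|\le2\eta$ for all large $N$.

**The target distribution.** Take $\rho$ from Lemma 4 with $d=3$. Let $\Lambda$ be the law of $(W_1,W_2,W_3-\xi)$, where $W_1\sim\nu$ and $W_2,W_3\sim\gamma_{k+1}$ are independent. By Lemma 3, we can choose a finitely supported $\nu$ within $\eta$ of $\nu_y$ in total variation, and a small $\xi>0$, so that all moments of $\Lambda$ of order at most $k$ are within $\rho$ of their Gaussian values.

**The classes.** Define $c_A$ by $s_A(c_A)=\sigma-y\sqrt{2\sigma/N}$. By (1), $|c_A-c^*|\le L|y|/\sqrt N$. For a constant $\tau\in(0,1/4)$, use four classes:

1. $A$-supporters with cost at most $c_A$;
2. $B$-supporters with cost at most $c^*$;
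3. all other types with cost at most $c^*+\tau$;
4. all types with cost above $c^*+\tau$.

In the proposed profile, classes 1 and 2 vote and the others abstain. We have $\pi_1=\pi_2=\sigma$. Listing values by class, take
$$\phi_1=\frac{(1,-1,0,0)}{\sqrt{2\sigma}},\qquad \phi_2=\frac{(1,1,0,0)-2\sigma(1,1,1,1)}{\sqrt{2\sigma(1-2\sigma)}},\qquad \phi_3=\frac{(0,0,\pi_4,-\pi_3)}{\sqrt{\pi_3\pi_4(1-2\sigma)}}.$$
Then $\Delta=n_1-n_2=(Z_1-y)\sqrt{2\sigma N}$.

Put $C=(L+1/\sqrt{2\sigma})|y|+1$. As $\tau\to0$ we have $\pi_3\to0$, and so $\phi_3(3)\to\infty$. Since $\xi$ does not depend on $\tau$, we may fix $\tau$ with
$$c^*\xi\,\phi_3(3)\ge2C.\tag{9}$$

**The prior.** Obtain $\mu_N$ by rounding the atoms $z$ of $\Lambda$ to count vectors. An atom with $z_1\ne y$ becomes one vector. An atom with $z_1=y$ becomes three vectors, with $n_1-n_2=0,2,-2$. These receive fractions $\theta_N$, $(1-\theta_N)/2$ and $(1-\theta_N)/2$ of its mass, where
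$$\theta_N=\frac{2c^*+2C/\sqrt N}{(1-\eta)\,\nu(\{y\})}.$$
For large $N$ this lies in $(0,1)$, by the choice of $\eta$. The moments of $Z$ under $\mu_N$ converge to those of $\Lambda$, so Lemma 4 gives a $k$-wise independent prior. Under it, for large $N$,
$$\Pr(\Delta=0)=2c^*+\frac{2C}{\sqrt N},\qquad\Pr(|\Delta|=1)=0,\qquad\mathbb E[Z\mid\Delta=0]=(y,0,-\xi)+o(1).$$

**Incentives.** As $|\Delta|$ is never 1, equation (4) gives $p_i=\frac12\Pr(\Delta=0\mid t_i)$. By (7) and (8), every type in class $j$ has pivotality
$$p^{(j)}=c^*+\frac{C+c^*y\,\phi_1(j)-c^*\xi\,\phi_3(j)+o(1)}{\sqrt N}.$$
For large $N$ there are three cases.

- For $j=1,2$, the choice of $C$ gives $p^{(j)}>c^*+L|y|/\sqrt N$. This exceeds every cost in the class.
- For $j=3$, inequality (9) gives $p^{(3)}<c^*-L|y|/\sqrt N$. This is below every cost in the class.
- For $j=4$, we have $p^{(4)}=c^*+o(1)<c^*+\tau$.

So every type strictly prefers her prescribed action.

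**The win probability.** Under $\mu_N$, candidate $A$ wins with probability $\nu((y,\infty))+\frac12\nu(\{y\})$, which is within $\eta$ of $\omega(y)$. Mixing in $\kappa_N$ changes this by at most $\eta$. Hence $|\mathbb{WP}_A-\omega(y)|\le2\eta$.

The function $\omega$ is continuous. Indeed, the simple roots in Lemma 2 move continuously with $y$. The only exception is one root that escapes to infinity as $y$ approaches a zero of $h_r$, and its mass $\lambda$ tends to zero. Moreover,
$$\omega(\zeta)=\delta_k(c^*),\qquad\omega(0)=\tfrac12,\qquad\omega(-\zeta)=1-\delta_k(c^*).$$
So if $w$ satisfies (5) or equals $1/2$, there are $y_m\in(-\zeta,\zeta)$ with $\omega(y_m)\to w$. Choose admissible $\eta_m\to0$, and use the $m$-th construction with $m=m(N)$ tending to infinity sufficiently slowly. These equilibria have limit $(c^*,w)$. Part (a) now shows that $1/2$ satisfies (5). ∎

## 5 Robustness of Equilibrium Points

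The prior above has a tie probability fitted to the payoffs. In [GM24], by contrast, participation adjusts until pivotality equals the marginal cost. Rational voters can make the same adjustment. In this section victory is worth a constant $v$ instead of 1, so voter $i$ compares $c_i$ with $vp_i$.

**Theorem 3.** *Let $c^*$ be a pivot point, $k\ge2$ and $0<q<q_k$. There is a single sequence of exchangeable $k$-wise independent priors with the following property. For every fixed $v>c^*/q$ and all sufficiently large $N$, there is a symmetric pure equilibrium in which both camps use thresholds $c^*+O(1/N)$, and each candidate wins with probability at least $q-o(1)$.*

The idea is that when a tie is too likely, a few extra voters enter and blur it. In the limit they play a Poisson game as in [Mye98].

*Proof.* **The prior.** Use three classes: $A$-supporters with cost at most $c^*$, $B$-supporters with cost at most $c^*$, and everyone else. Thus $\pi=(\sigma,\sigma,1-2\sigma)$. Define $\phi_1,\phi_2$ as before, with the last two classes merged.

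Take $y=0$ and $\eta\in(0,1)$ with $(1-\eta)(\lambda(0)-\eta)\ge2q$. Choose $\nu$ and $\xi>0$ as in Section 4.3, now with $d=2$ and the target $(W_1,W_2+\xi)$. Round each atom to one count vector, with $n_1=n_2$ if its first coordinate is zero. Then apply Lemma 4.

Let $E$ be the event $n_1=n_2$. For large $N$, its probability is the constant $2q':=(1-\eta)\nu(\{0\})\ge2q$. On $E$ the vector $Z$ is bounded, $Z_1=0$, and $\mathbb E[Z_2\mid E]\to\xi$. Outside $E$ we have $|n_1-n_2|=\Omega(\sqrt N)$. Nothing here depends on $v$.

**Entry.** For $x_A,x_B\ge0$, let $T$-supporters use the threshold $c_T$ given by $s_T(c_T)=\sigma+x_T/N$. All estimates below are uniform over bounded sets of $(x_A,x_B)$. Given the class assignment, each voter in class 3 independently votes for $T$ with probability $x_T/(N\pi_3)$.

Let $\Delta_\infty$ be the difference of independent Poisson variables with means $x_A$ and $x_B$. On $E$, the law of $\Delta$ given $n$ converges in total variation to that of $\Delta_\infty$. Outside $E$, the event $|\Delta|\le1$ requires $\Omega(\sqrt N)$ entrants. The number of entrants has bounded second moment, so this event has conditional probability $O(1/N)$.

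Let $P_T$ be the pivotality of a $T$-supporter in class 3. It does not depend on her cost, and it is continuous in $(x_A,x_B)$. Put $f(n)=\Pr(\Delta\in\{0,1\}\mid n)$. Deleting one voter of class 3 changes the conditional law of $\Delta$ by $O(1/N)$. So by (8),
$$P_B=\tfrac12\mathbb E\Big[f(n)\frac{n_3}{N\pi_3}\Big]+O(1/N)=q'\Pr(\Delta_\infty\in\{0,1\})+o(1).\tag{10}$$
Likewise $P_A=q'\Pr(\Delta_\infty\in\{-1,0\})+o(1)$.

**Solving for the thresholds.** Put $e_T=vP_T-c_T$. Write $(x_A,x_B)=(u\beta,u(1-\beta))$ with $(u,\beta)\in[u_0,u_1]\times[0,1]$. Choose $u_0>0$ small and $u_1$ large. Then for large $N$:

- $e_A+e_B>0$ on $u=u_0$, since $vq'>c^*$.
- $e_A+e_B<0$ on $u=u_1$, since the largest atom of $\Delta_\infty$ tends to zero as $u\to\infty$, uniformly in $\beta$.
- $e_B-e_A$ is positive on $\beta=1$ and negative on $\beta=0$, since its limits there are $\pm vq'ue^{-u}$.

The Poincaré–Miranda theorem [Kul97] says that two continuous functions on a rectangle have a common zero if one has opposite signs on the vertical sides and the other has opposite signs on the horizontal sides. We obtain a point with $vP_A=c_A$ and $vP_B=c_B$. There, all types in class 3 best respond.

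**The remaining voters.** A voter in class 1 has pivotality $p^{(1)}=\frac12\mathbb E[f(n)n_1/(N\sigma)]$. On $E$, equation (7) gives
$$\frac{n_1}{N\sigma}-\frac{n_3}{N\pi_3}=\frac{Z_2}{\sqrt{2\sigma(1-2\sigma)N}}.$$
Outside $E$ both ratios are bounded and $f(n)=O(1/N)$. Comparing with (10),
$$p^{(1)}-P_B=\frac{q'\xi\Pr(\Delta_\infty\in\{0,1\})+o(1)}{\sqrt{2\sigma(1-2\sigma)N}}.$$
This is positive for large $N$, because $\Pr(\Delta_\infty=0)\ge e^{-u_1}$. Thus $vp^{(1)}>c_B\ge c^*$, and class 1 prefers to vote. The same comparison with $P_A$ handles class 2.

Finally, at any accumulation point of the solutions we have $\Pr(\Delta_\infty=1)=\Pr(\Delta_\infty=-1)$. Since
$$\Pr(\Delta_\infty=1)-\Pr(\Delta_\infty=-1)=(x_A-x_B)\,e^{-u}\sum_{j\ge0}\frac{(x_Ax_B)^j}{j!\,(j+1)!},$$
this forces $x_A=x_B$. So given $E$, each candidate wins with probability $\frac12+o(1)$. ∎

The range of stakes cannot be extended below $c^*/q_k$. Indeed, if the limiting threshold is the pivot point $c^*$, then typical $A$-supporters with costs arbitrarily close to $c^*$ vote. In the notation of Theorem 1 this gives $\liminf va\ge c^*$, while the argument for (6) gives $\limsup a\le q_k$.

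## 6 A Numerical Example

**Example 1.** Let $s_A(c)=0.07+0.5c$ and $s_B(c)=0.13+0.3c$. Then $A$ has 57% support overall, but $B$ has more core supporters.

In a trivial limit, turnout is 20% and $B$ wins with probability tending to one. The only pivot point is $c^*=0.3$, where turnout is 44%. Theorem 2 gives the following ranges, rounded to three decimals.

| $k$ | $q_k$ | Attainable limits of $\mathbb{WP}_A$ at $c^*=0.3$ |
|---|---|---|
| 2, 3 | $1/2$ | $[0.300,\ 0.700]$ |
| 4, 5 | $1/3$ | $[0.304,\ 0.696]$ |
| 6, 7 | $1/3$ | $[0.396,\ 0.604]$ |
| 8 or more | at most $4/15$ | none |

The example also shows that Theorem 1 fails if only the marginals are fixed. Consider the threshold $0.4$, where $s_A=0.27$ and $s_B=0.25$. Call a cost *low* if it is at most $0.4$, and let $N$ be even.

With probability $1/2$, make a random half of the voters low-cost $A$-supporters and the rest low-cost $B$-supporters. Otherwise, make each voter independently a low-cost $A$-supporter with probability $0.04$, and a high-cost voter with probability $0.96$. Drawing types from $\mathcal D$ within these classes gives the correct marginals. If exactly the low-cost voters vote, their pivotality is at least $0.25/0.54>0.4$, while that of high-cost voters tends to zero. So $0.4$ is an equilibrium threshold for large $N$, although it is not a pivot point.

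## 7 Conclusion

High turnout and surprises are compatible with full rationality, constant stakes and exact independence of any fixed number of voters, provided the cost distribution has a low enough pivot point. Under (1), such equilibria occur only where Ghalme and Meir located them, and never with a jury theorem. The threshold $q_k$ and the surprise probability $\delta_k$ are best possible. We have not decided whether a pivot point exactly at $q_k$ can be attained.

Our priors are constructed for the purpose. They depend on the cost distribution, and they may have other equilibria. They also give constant probability to an election decided by at most one vote. By (2), this last feature is unavoidable under asymptotic pairwise independence. An account of high turnout without such near-ties must therefore leave our framework, for instance through heuristic beliefs or growing stakes.

## A Omitted Proofs

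*Proof of Lemma 1.* The Hermite polynomials satisfy $h_j'=\sqrt j\,h_{j-1}$ and $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. Hence $(h_j^2+h_{j+1}^2)'=2xh_j^2$. Pairing the terms of $K(x,x)$ from the top gives
$$\frac d{dx}K(x,x)=2x\,\big(h_{r-1}^2+h_{r-3}^2+\cdots\big).$$
So the even polynomial $K(x,x)$ increases strictly to infinity on $[0,\infty)$.

Next, $h_{2j+1}(0)=0$ and $h_{2j}(0)^2=(2j-1)!!/(2j)!!$. By induction, $K(0,0)=(2\ell+1)!!/(2\ell)!!$ with $\ell=\lfloor r/2\rfloor=\lfloor k/4\rfloor$. Thus $\lambda(0)=2q_k$. The asymptotics follow from Wallis' formula. ∎

*Proof of Lemma 3.* Put
$$d_0=\mathbb EG^{2r}-\int x^{2r}\,d\nu_y,\qquad d_1=-\int x^{2r+1}\,d\nu_y.$$
If $h_r(y)\ne0$, then $d_0=0$. Otherwise $\int h_r^2\,d\nu_y=0<\mathbb Eh_r(G)^2$ while the lower moments agree, so $d_0>0$.

Add to $\nu_y$ the masses
$$\tfrac12d_0M^{-2r}+\max(\pm d_1,0)\,M^{-2r-1}$$
at the points $\pm M$, and normalize. As $M\to\infty$, the added mass and its moments of order below $2r$ tend to zero. Its moments of orders $2r$ and $2r+1$ tend to $d_0$ and $d_1$. Since $k\le2r+1$, a large $M$ works. ∎

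*Proof of Lemma 4.* Under an induced prior, $k$ given voters fall in prescribed classes, $k_j$ of them in class $j$, with probability
$$\frac{\mathbb E\prod_j(n_j)_{k_j}}{(N)_k},$$
where $(x)_m$ is the falling factorial. By (7), this is the expectation of a polynomial of degree at most $k$ in $Z$. It therefore suffices to match the vector $m_N$ of moments of $Z$, of orders $0$ to $k$, under the multinomial distribution with parameters $N$ and $\pi^N$. Under that distribution, $Z$ is a normalized sum of bounded, centered i.i.d. vectors whose covariance tends to the identity. So $m_N$ tends to the Gaussian moment vector $m$.

Consecutive Hermite polynomials have no common zero, so we can choose $\ell\in\{k+1,k+2\}$ with $h_\ell(y)\ne0$. Let $F$ be the support of the product measure $\gamma_\ell^{d}$, and let $g$ be its vector of positive weights. Let $H$ be the matrix whose rows evaluate the monomials of degree at most $k$ on $F$. Then $Hg=m$.

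The grid $F$ has more than $k$ points along each axis, so no nonzero polynomial of degree at most $k$ vanishes on it. Thus $H$ has the right inverse $H^+=H^{\mathsf T}(HH^{\mathsf T})^{-1}$. Choose $\rho>0$ smaller than the distance from $y$ to the zeros of $h_\ell$, and such that
$$\|H^+\|_{\infty\to\infty}\,\rho/\eta<\min_{z\in F}g_z.$$
This choice depends only on $k,d,y,\eta$.

Round the points of $F$ to count vectors. The corresponding matrices satisfy $H_N\to H$ and $H_N^+\to H^+$. Let $m_N'$ be the moment vector under $\mu_N$, and put
$$m_N''=\frac{m_N-(1-\eta)m_N'}{\eta}.$$
Then $\limsup\|m_N''-H_Ng\|_\infty\le\rho/\eta$. So for large $N$ the weights
$$g+H_N^+(m_N''-H_Ng)$$
are positive. Their moment vector is exactly $m_N''$, and in particular they sum to one. They define a distribution $\kappa_N$ with the required support, and $(1-\eta)\mu_N+\eta\kappa_N$ has moment vector $m_N$. ∎
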